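# Root and Bound Activity at Every Optimal Controller

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $b/a$ be a real, strictly proper, reduced plant. We minimize the root radius of $ax+by$ over real controllers $y/x$ of order $d$, with $2\le d\le\deg(a)-2$, subject to bounds on their coefficients. Eaton, Grundel, Gürbüzbalaban and Overton showed that at *some* global minimizer the number $n_A$ of roots of largest modulus and the number $n_B$ of coefficients on a bound satisfy $n_A+n_B\ge 2d+2$. We determine how much of this holds at *every* local minimizer. For all plants and bounds, $n_A+n_B\ge\lfloor d/2\rfloor+2$. If no root of largest modulus is a pole or zero of the plant, $n_A+n_B\ge d+2$. If $\deg(a)\ge 3d+3$, then for almost all plants and coefficientwise finite bounds, $n_A+n_B\ge\lceil 3d/2\rceil+2$. For every such $d$, each bound is attained by a global minimizer, the last on an open set of plants and bounds. We also show that every local minimizer of the root radius among real monic polynomials with $k\ge1$ prescribed coefficients has at most $2k-1$ roots of smaller modulus, and that this is sharp.

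**Keywords:** Polynomial optimization, root radius, fixed-order control, nonsmooth optimization

## 1. INTRODUCTION

Write $\mathcal P_n$ for the real polynomials of degree at most $n$, and $\mathcal P_n^1$ for the monic ones of degree $n$. The *root radius* $\rho(p)$ is the largest modulus of a root of $p$. Roots of that modulus are *active*, and $n_A$ is their number, counted with multiplicity.

Fix coprime $a\in\mathcal P_\nu^1$ and $b\in\mathcal P_{\nu-1}$ and an order $d$ with $2\le d\le\nu-2$. Put $n=\nu+d$ and $m=2d+1$. We study
$$\min\{\rho(ax+by):\ x\in\mathcal P_d^1,\ y\in\mathcal P_d,\ \ell\le \operatorname{coeff}(x,y)\le u\}.\tag{1}$$
Here $\operatorname{coeff}(x,y)\in\mathbb R^m$ lists the coefficients of $y$ and the non-leading coefficients of $x$. Each has its own bounds $\ell_i<u_i$, which may be infinite. The number of coefficients equal to one of their bounds is $n_B$.

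Eaton et al. (2015), taking the same bounds for all coefficients, showed that some global minimizer of (1) has $n_A+n_B\ge2d+2$. They built on the theorem of Eaton et al. (2017) that, under $k$ independent affine constraints, some optimal polynomial has at most $k-1$ inactive roots. Blondel et al. (2012) had solved the case $k=1$ explicitly. These results describe one selected minimizer. They do not describe whichever minimizer a numerical method happens to return, nor can they be used to reject a candidate with little activity. Variational analysis (Burke and Overton, 2001) can certify individual local minimizers, as in Henrion and Overton (2006), but we know of no earlier activity bound for all minimizers of (1).

For general affine constraints no such bound exists. Under the single constraint $p(1)=0$, the polynomial $z^{n-1}(z-1)$ is optimal and has one active root. Coefficient bounds behave differently. A first-order argument excludes $n_A$ consecutive powers of $z$ whose coefficients are free in both $x$ and $y$. As in the uncertainty principle of Donoho and Stark (1989), this gives a total activity of order at least $\sqrt d$. We obtain the exact answer, which is linear in $d$, from a second-order argument. It uses the fact that the operator $\theta=z\,\frac{d}{dz}$ preserves every space spanned by monomials.

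## 2. A THEOREM ON ACTIVITY AT ALL MINIMIZERS

**Theorem 1.** Let $(x,y)$ be any local minimizer of (1).

(a) We have $n_A+2n_B\ge d+1$ and $n_A+n_B\ge\lfloor d/2\rfloor+2$.

(b) If no active root is a root of $ab$, then $n_A+n_B\ge d+2$.

(c) If $\nu\ge3d+3$, the bounds are finite, and $(a,b,\ell,u)\in\mathbb R^{2\nu+2m}$ lies outside a semialgebraic set of measure zero depending only on $\nu$ and $d$, then $n_A+n_B\ge\lceil3d/2\rceil+2$.

Section 3 shows that none of the three bounds on $n_A+n_B$ can be raised. The proof uses three standard facts.

* **(F1)** A subspace of $\mathbb R^s$ that misses the open positive orthant is orthogonal to a nonzero vector $\mu\ge0$ (Gordan's alternative).
* **(F2)** If $A(\varepsilon)$ is a smooth family of linear maps whose rank is locally maximal at $0$, then $A'(0)$ maps $\ker A(0)$ into the range of $A(0)$.
* **(F3)** If all nonempty fibers of a semialgebraic map have dimension at most (at least) $j$, then the dimension of the domain exceeds that of the image by at most (at least) $j$. See Bochnak et al. (1998).

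### 2.1 Rigid polynomials

Let $p\in\mathcal P_n^1$ have $\rho(p)>0$, and let $V\subset\mathcal P_{n-1}$ be a subspace. Call $p$ *rigid in $V$* if every $\tilde p\in p+V$ close to $p$ with $\rho(\tilde p)\le\rho(p)$ has as many roots on the circle $|z|=\rho(p)$ as $p$ has. Rigidity passes to subspaces of $V$.

Let $V_x$ and $V_y$ be spanned by the monomials whose variable coefficients in $x$ and $y$, respectively, are not on a bound. In proving Theorem 1 we may assume that
$$p=ax+by\ \text{ is rigid in }\ aV_x+bV_y.\tag{2}$$
Indeed, if $\rho(p)=0$, then $n_A=n\ge2d+2$ and we are done. Otherwise take a small relatively open feasible neighborhood of $(x,y)$. Among its points with the same root radius, choose one with least $n_A$. This point satisfies (2), and neither $n_A$ nor $n_B$ has increased. The hypothesis of (b) is also preserved.

Let $q$ be the monic factor of $p$ formed by its active roots, and let $g$ be the squarefree part of $q$. Let $\lambda_1,\dots,\lambda_s$ be the distinct active roots with $\operatorname{Im}\lambda_j\ge0$, with multiplicities $M_j$, numbered so that exactly the first $t$ are nonreal. At most two are real, so
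$$\deg g=s+t\le2t+2.$$
Put $E=\mathbb C^t\times\mathbb R^{s-t}$, with coordinatewise multiplication. All dimensions are real dimensions. Projection onto a set $J$ of coordinates is written $|_J$. The *phase* of an invertible $e\in E$ is $(e_j/\bar e_j)_{j\le t}$. A subspace of $E$ is *blocked* if it has no nonzero element each of whose coordinates is zero or has positive real part.

Write $V_Q$ for the elements of $V$ divisible by $Q$. Define $\varphi:V_{q/g}\to E$ and $\psi:V_q\to E$ by
$$\varphi(v)_j=\operatorname*{Res}_{z=\lambda_j}\frac{v}{zq},\qquad \psi(v)_j=(v/q)(\lambda_j).$$
Put $U=\varphi(V_{q/g})$ and $e_j=(p/q)(\lambda_j)\neq0$. The formula for $\varphi$ identifies $E$ with the multiples of $q/g$ in $\mathbb R[z]/(q)$. Hence $U$ depends only on the image of $V$ in $\mathbb R[z]/(q)$, and
$$c:=\operatorname{codim}_EU\le\operatorname{codim}(V\bmod q).\tag{3}$$

**Lemma 2.** If $p$ is rigid in $V$, then so is $p+v$ for all small $v\in V_q$, with the same active factor $q$. Moreover, $U/(e+\gamma)$ is blocked for all small $\gamma\in\psi(V_q)$.

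*Proof.* The first assertion follows from the definition and the continuity of roots. Replacing $p$ by $p+v$ replaces $e$ by $e+\psi(v)$, so it remains to treat $\gamma=0$.

Let $v\in V_{q/g}$. The polynomial $p+\varepsilon v$ retains the factor $q/g$, and its one remaining root near $\lambda_j$ is
$$\lambda_j\bigl(1-\varepsilon\varphi(v)_j/e_j+O(\varepsilon^2)\bigr).$$
If $\varphi(v)_j=0$, this root is exactly $\lambda_j$. If $\operatorname{Re}(\varphi(v)_j/e_j)>0$, it moves inward for small $\varepsilon>0$. So rigidity forces $U/e$ to be blocked. ∎

**Lemma 3.** Let $U\subset E$ be any subspace, of codimension $c$.

(i) If $U/e$ is blocked for some invertible $e$, then $c\ge1$, and the phases of all such $e$ lie in a semialgebraic set of dimension at most $c-1$.

(ii) Let $e$ be invertible, and let $G\subset E$ be a subspace with $(M_j\gamma_j)_j\in U$ for all $\gamma\in G$. If $U/(e+\gamma)$ is blocked for all small $\gamma\in G$, then $\dim G\le s-1$.

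*Proof.* (i) We use induction on $s$. By (F1) there is a nonzero $\mu\ge0$ with $\sum_j\mu_j\operatorname{Re}(\eta_j/e_j)=0$ for all $\eta\in U$. Let $J$ be its support. Then $\omega=(\mu_j/e_j)_{j\in J}$ annihilates $U|_J$ under the pairing $\operatorname{Re}\sum\omega_j\eta_j$. This annihilator has dimension $c_J=\operatorname{codim}U|_J\ge1$. The line through $\omega$ determines the phase of $e$ on $J$, which therefore lies in a set of dimension at most $c_J-1$.

If $J$ contains all coordinates, this is the required bound. Otherwise, the elements of $U$ vanishing on $J$ form a subspace of codimension $c-c_J$ in the other coordinates, and it is blocked after division by $e$. By induction, the rest of the phase lies in a set of dimension at most $c-c_J-1$. There are only finitely many sets $J$.

(ii) For a set $S$ of coordinates, let $G_S$ and $U_S$ consist of the elements of $G$ and $U$ supported in $S$. Suppose $\dim G\ge s$, and take a minimal nonempty $S$ with $\dim G_S\ge|S|$. For nonempty $J\subset S$, minimality gives
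$$\dim (G_S|_J)=\dim G_S-\dim G_{S\setminus J}\ge|J|.\tag{4}$$
Define $A_J(\gamma):U_S\to\mathbb R^J$ by
$$A_J(\gamma)\eta=\Bigl(\operatorname{Re}\frac{\eta_j}{e_j+\gamma_j}\Bigr)_{j\in J}.$$
These finitely many maps are rational in $\gamma\in G$, so all attain their maximal ranks at some common small $\gamma^0$. Put $e^0=e+\gamma^0$. By (F1), a nonzero $\mu\ge0$ annihilates the range of $A_S(\gamma^0)$. If $J$ is its support, then $A_J(\gamma^0)$ has rank less than $|J|$.

By (4), there is $\gamma\in G_S$ with $\gamma|_J\ne0$ such that $\eta=(M_j\gamma_j)_j$ lies in $\ker A_J(\gamma^0)$. Thus $\gamma_j/e^0_j$ is purely imaginary for $j\in J$. Applying (F2) to $A_J(\gamma^0+\varepsilon\gamma)$ and $\eta$ gives
$$\sum_{j\in J}\mu_jM_j\operatorname{Re}\bigl[(\gamma_j/e^0_j)^2\bigr]=0.$$
But no term is positive and at least one is negative. ∎

### 2.2 Counting fixed coefficients

**Proposition 4.** Let $a_1,\dots,a_I$ be real polynomials. Let $X\subset(\mathcal P_{D-1})^I$ be obtained by setting $k$ of the $ID$ coefficients to zero. Suppose that $p$ is rigid in $V=\{\sum_i a_i\xi_i:\xi\in X\}$, and that no active root is a common root of $a_1,\dots,a_I$. Then $n_A+2k\ge D+1$.

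*Proof.* We may assume $n_A\le D$. For a monic real polynomial $Q$, let $X_Q$ consist of the $\xi\in X$ with all components divisible by $Q$. Let $\kappa(Q)$ be the codimension of the image of $X$ in $(\mathbb R[z]/(Q))^I$. Then $\kappa(Q)\le k$ whenever $\deg Q\le D$. The $a_i$ generate the unit ideal modulo $q$, so (3) and Lemmas 2 and 3 give $1\le c\le\kappa(q)$.

For $N\ge0$, let $Y_N\subset E^I$ be the space of values of $\xi/(qg^N)$ at $\lambda_1,\dots,\lambda_s$, as $\xi$ ranges over $X_{qg^N}$. Let $h_J$ be the real monic divisor of $g$ corresponding to $J\subset\{1,\dots,s\}$. By rank–nullity,
$$\kappa(qg^Nh_J)-\kappa(qg^N)=\operatorname{codim}Y_N|_J.$$
The operator $\theta$ maps $X_{qg^{N+1}}$ into $X_{qg^N}$, and at $\lambda_j$ we have
$$\frac{\theta\xi}{qg^N}=(M_j+N+1)\,\lambda_jg'(\lambda_j)\,\frac{\xi}{qg^{N+1}}.$$
So $Y_N$ contains a coordinatewise rescaling of $Y_{N+1}$ by nonzero factors. Consequently
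$$\kappa(qg^Nh_J)-\kappa(qg^N)\ge\kappa(qh_J)-\kappa(q).\tag{5}$$

Let $G=\{\psi(\sum_i a_i\xi_i):\xi\in X_q\}$. This is the image of $Y_0$ under a map $E^I\to E$ that acts separately, and surjectively, at each $\lambda_j$. Hence
$$\kappa(qh_J)-\kappa(q)\ge\operatorname{codim}G|_J.\tag{6}$$
For $\xi\in X_q$, the polynomial $\sum_i a_i\,\theta\xi_i$ lies in $V_{q/g}$, and
$$\varphi\Bigl(\sum_i a_i\,\theta\xi_i\Bigr)_j=M_j\,\psi\Bigl(\sum_i a_i\xi_i\Bigr)_j.$$
Lemmas 2 and 3(ii) now give $\dim G\le s-1$. Since $\dim E=s+t$, (6) yields
$$\kappa(qg)-\kappa(q)\ge t+1.\tag{7}$$

By Lemma 3(i), the phases of $e+\gamma$, for small $\gamma\in G$, lie in a set of dimension at most $c-1$. Differentiating at $0$ shows that $\gamma\mapsto(\operatorname{Im}(\gamma_j/e_j))_{j\le t}$ has rank at most $c-1$ on $G$. For $J\subset\{1,\dots,t\}$, the subspace $G|_J$ of $\mathbb C^J$ therefore has dimension at most $|J|+c-1$. With (6) and $\kappa(q)\ge c$, this gives
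$$\kappa(qh_J)\ge|J|+1.\tag{8}$$

Write $D-n_A=N(s+t)+R$ with $0\le R<s+t$. Then $\lfloor R/2\rfloor\le t$, so we can choose $J\subset\{1,\dots,t\}$ of that size. The degree of $qg^Nh_J$ is at most $D$. By (5), (7) and (8),
$$k\ge\kappa(qg^Nh_J)\ge N(t+1)+\lfloor R/2\rfloor+1.$$
Therefore $2k\ge N(s+t)+R+1=D-n_A+1$. ∎

*Proof of Theorem 1(a) and (b).* Apply Proposition 4 with $(a_1,a_2)=(a,b)$ and $D=d$, leaving the coefficient of $z^d$ in $y$ unchanged. This gives $n_A+2n_B\ge d+1$. If $n_A\ge2$, then $2(n_A+n_B)\ge d+3$, which is the second claim of (a).

If $n_A=1$, the active root is real, simple and nonzero, and at least one of $a,b$ does not vanish there. Every coefficient of the corresponding polynomial $x$ or $y$ moves this root with nonzero speed, so it must be on a bound. Thus $n_A+n_B\ge d+1\ge\lfloor d/2\rfloor+2$.

For (b), put $f_x=\dim V_x$ and $f_y=\dim V_y$. Proposition 4 now applies separately to $aV_x$, with $D=d$, and to $bV_y$, with $D=d+1$. It gives
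$$f_x\le\tfrac12(d+n_A-1),\qquad f_y\le\tfrac12(d+n_A).\tag{9}$$
Since $n_B=2d+1-f_x-f_y$, the integer $n_A+n_B$ is at least $d+\frac32$. ∎

**Corollary 5.** Prescribe $k\ge1$ non-leading coefficients of $p\in\mathcal P_n^1$. Every local minimizer of $\rho$ on this family has at most $2k-1$ inactive roots. For each $k$, equality holds at a global minimizer of some such family.

*Proof.* Pass to a nearby rigid polynomial as before, and apply Proposition 4 with $I=1$, $a_1=1$ and $D=n$. For equality, take $n=2k+1$ and prescribe the coefficients of the odd powers to be those of $z^{2k-1}(z^2-1)$. Every member of this family has $p(1)=p(-1)$, whereas $\rho(p)<1$ would imply $p(1)>0>p(-1)$. Thus $z^{2k-1}(z^2-1)$ is optimal. ∎

### 2.3 Generic plants and bounds

*Proof of Theorem 1(c).* Suppose the inequality fails at a minimizer satisfying (2). Then, with $f=f_x+f_y$,
$$f\ge n_A+\lfloor d/2\rfloor,\qquad n_A\le m,\qquad 2n_A\le\nu.\tag{10}$$
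Fix the spaces $V_x,V_y$, the codimension $c$, and the multiplicity pattern of
$$q=q_\tau=(z-r)^{M_+}(z+r)^{M_-}\prod_{j=1}^t(z^2-2r\tau_jz+r^2)^{M_j},$$
subject to (10). There are finitely many choices. Here $\tau=(r,\tau_1,\dots,\tau_t)$, with $r>0$ and $-1<\tau_1<\dots<\tau_t<1$.

Let $\Sigma$ be the set of $(a,b,\tau,x,y)$ such that $a,b$ are coprime, $ax+by$ has active factor $q_\tau$ and is rigid in $V=aV_x+bV_y$, and $U$ has codimension $c$. No bounds enter this definition. By the Tarski–Seidenberg theorem, $\Sigma$ is semialgebraic.

*Step 1. The triples $(\tau,x,y)$ occurring in $\Sigma$ lie in a proper algebraic subset of $\mathbb R^{t+1+m}$.*

Outside such a subset, the following hold for every real monic divisor $h$ of $q_\tau$.

1. Both $x$ and $y$ are coprime to $q_\tau$.
2. The image of $V_x$ modulo $h$ has dimension at least $\min(f_x,\frac12\deg h)$, and likewise for $V_y$.
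3. The residue $w=-y/x \bmod q_\tau$ maximizes $\dim(wV_x+V_y\bmod h)$ over all $w$.

Property 1 is clear. For property 2, the relevant minors are polynomials in $\tau$, so one value of $\tau$ suffices. Setting all $\tau_j=1$, or all $\tau_j=-1$, gives $h$ a root $\lambda\ne0$ of multiplicity $M\ge\frac12\deg h$. On distinct monomials, the functionals $v\mapsto(\theta^iv)(\lambda)$, $0\le i<M$, form a Vandermonde matrix with rescaled columns. This matrix has full rank.

For property 3, maximal rank is a Zariski open condition on $(\tau,w)$. So it suffices that $(x,y)\mapsto-y/x\bmod q_\tau$ be a submersion somewhere. Its derivative is $(\xi,\zeta)\mapsto(y\xi-x\zeta)/x^2$. For coprime $x,y$ we have $y\mathcal P_{d-1}+x\mathcal P_d=\mathcal P_{2d}$, and this space maps onto $\mathbb R[z]/(q)$ because $n_A\le m$.

Suppose a triple with properties 1–3 occurs in $\Sigma$. Since $q$ divides $ax+by$ and $a,b$ are coprime, property 1 shows that $a$ and $b$ are invertible modulo $q$. Thus (9) holds, and $V\equiv b(wV_x+V_y)$ modulo $q$. By (3) and $c\ge1$, the space $wV_x+V_y$ does not map onto $\mathbb R[z]/(q)$. Let $h$ be a divisor of $q$ of least degree modulo which it is not onto. Let $L\ne0$ be a functional on $\mathbb R[z]/(h)$ annihilating it.

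Suppose $\xi\in V_x$ and $\zeta\in V_y$ satisfy $w\xi+\zeta\equiv0\pmod h$. Property 3 and (F2) give $L(v\xi)=0$ for every polynomial $v$. So $L$ descends to $\mathbb R[z]/(\gcd(\xi,h))$, and the minimality of $h$ forces $\xi\equiv\zeta\equiv0\pmod h$. Hence
$$\dim(V_x\bmod h)+\dim(V_y\bmod h)\le\deg h-1.$$
If both terms are below $\frac12\deg h$, property 2 gives $f<n_A$. Otherwise one term is at most $\frac12\deg h-1$, and property 2 gives $\min(f_x,f_y)\le\frac12n_A-1$. Then (9) gives $f\le n_A+\frac d2-1$. Both cases contradict (10).

*Step 2. We have $\dim\Sigma<2\nu+m-n_A+c$.*

Split $\Sigma$ according to $k=\deg\gcd(x,y,q_\tau)$. The triples $(\tau,x,y)$ occurring with a given $k$ form a set of dimension at most $t+1+m-\max(1,2k)$. For $k=0$ this is Step 1. For $k\ge1$, both $x$ and $y$ are multiples of one of finitely many divisors of $q_\tau$ of degree $k$.

Fix such a triple. Divisibility of $ax+by$ by $q$ imposes $n_A-k$ independent linear conditions on the residues of $a,b$ modulo $q$. Fix these residues as well, which fixes $U$. The remaining freedom is to add $(q\alpha,q\beta)$ to $(a,b)$, with $\alpha,\beta\in\mathcal P_{\nu-n_A-1}$. This adds $(\alpha x+\beta y)(\lambda_j)$ to $e_j$.

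At least $t-k/2$ of the nonreal $\lambda_j$ are not common roots of $x$ and $y$. Since $\nu-n_A\ge\deg g$, the affine map from $(\alpha,\beta)$ to the corresponding complex numbers $e_j$ is onto. By Lemmas 2 and 3(i), their phases are confined to a set of dimension at most $c-1$. This restricts $(\alpha,\beta)$ to a set of codimension at least $t-k/2-c+1$. By (F3), this part of $\Sigma$ has dimension at most
$$t+1+m-\max(1,2k)+2\nu-(n_A-k)-\bigl(t-\tfrac k2-c+1\bigr).$$
This equals $2\nu+m-n_A+c+\frac32k-\max(1,2k)$, which proves the claim.

*Step 3. Projection to the data.*

Map each point of $\Sigma$ to $(a,b)$ together with the $m-f$ controller coefficients outside $V_x$ and $V_y$. By (3), the pairs $(\xi,\zeta)\in V_x\times V_y$ with $q\mid a\xi+b\zeta$ form a space of dimension at least $f-n_A+c$. By Lemma 2, adding a small such pair to $(x,y)$ keeps us in $\Sigma$ and in the same fiber. By (F3) and Step 2, the image has dimension less than $2\nu+m-f$, the dimension of the target.

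At our minimizer, these $m-f$ coefficients are distinct coordinates of $(\ell,u)$. Hence $(a,b,\ell,u)$ lies in one of finitely many semialgebraic sets of measure zero. ∎

## 3. EXAMPLES

In this section $u>0$ is a scalar and, unless the data are being perturbed, every coefficient has the bounds $[-u,u]$. The examples therefore lie within the setting of Eaton et al. (2015). In each one, a linear functional certifies global optimality.

**Theorem 6.** Let $d\ge2$, $\nu\ge d+2$ and $u>0$. For each of the following, there is a plant of order $\nu$ for which (1) has such a global minimizer, with $x$ and $y$ coprime:

(a) $n_A+n_B=\lfloor d/2\rfloor+2$;

(b) $n_A+n_B=d+2$, and no active root is a root of $ab$;

(c) $n_A+n_B=\lceil3d/2\rceil+2$, and such a minimizer also exists for all nearby plants and coefficientwise bounds.

If $u<1/d$, these minimizers can be taken to be stabilizing. Furthermore, if $1\le M\le d/2$ and $\nu\ge d+2M$, then for a suitable $u$ and plant some global minimizer has $n_A=2M$ and $n_B=\lfloor d/2\rfloor+1-M$. This is the least $n_B$ permitted by $n_A+2n_B\ge d+1$.

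Examples 1 and 2 prove the theorem, and Table 1 summarizes the results.

**Table 1.** Guaranteed total activity

| Minimizers | $n_A+n_B$ is at least | Attained in |
|---|---|---|
| some global one (Eaton et al., 2015) | $2d+2$ | |
| all, for generic data with $\nu\ge3d+3$ | $\lceil3d/2\rceil+2$ | Example 2, $\delta=1$ |
| all with no active root at a plant pole or zero | $d+2$ | Example 2, $\delta=0$ |
| all | $\lfloor d/2\rfloor+2$ | Example 1, $M=1$ |

**Example 1.** Let $D=\lfloor d/2\rfloor$, $1\le M\le D$ and $\nu\ge d+2M$. For $r>0$ put $q=(z^2-r^2)^M$. We first construct an extremal $x$ divisible by $q$. Its coefficient pattern is of the kind found by Beaucoup et al. (1998) for bounded power series with a multiple root.

Minimize the norm
$$\|P\|=\sum_{k=1}^Dr^{-2k}|P(k)|$$
over $P\in\mathcal P_{M-1}$ with $P(0)=1$. An extreme point of the set of minimizers has $M-1$ zeros in $\{1,\dots,D\}$. Otherwise some nonzero element of $\mathcal P_{M-1}$ would vanish at $0$ and at those zeros, and the norm would be locally affine, hence constant, in that direction. This leaves finitely many candidates. Their norms are distinct polynomials in $r^{-2}$, so the minimizer is unique for all but finitely many $r$, and for every $r$ if $M=1$. Fix such an $r$. Let $P$ be the minimizer and $Z$ its zero set, and put $u=1/\|P\|$.

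Set $c_0=1$ and $c_k=-u\operatorname{sign}P(k)$ for $k\in\{1,\dots,D\}\setminus Z$. For $i\in Z$, let $Q_i(k)=k\prod_{j\in Z\setminus\{i\}}(k-j)$, and define $c_i$ by requiring
$$\sum_{k=0}^Dc_kr^{-2k}Q(k)=0\tag{11}$$
for $Q=Q_i$. The norm is piecewise linear and $P$ is its unique minimizer, so its derivatives at $P$ in the directions $\pm Q_i$ are positive. That is,
$$r^{-2i}|Q_i(i)|>\Bigl|\sum_{k\notin Z}r^{-2k}Q_i(k)\operatorname{sign}P(k)\Bigr|,$$
so $|c_i|<u$. Equation (11) also holds for $Q=P$. Since $P$ and the $Q_i$ form a basis, it holds on all of $\mathcal P_{M-1}$. Hence
$$x=\sum_{k=0}^Dc_kz^{d-2k}$$
is divisible by $q$. Take the constant $y=u/2$. This controller is feasible, with $n_B=D+1-M$.

To construct the plant, define
$$\Lambda(v)=\frac12\sum_\pm(\pm r)^{-d}\Bigl[P\Bigl(\frac{d-\theta}2\Bigr)v\Bigr](\pm r),$$
$$L(v)=v^{(M-1)}(r)+(-1)^{n-M+1}v^{(M-1)}(-r).$$
Every feasible $\tilde x=\sum_i\tilde x_iz^i$ satisfies
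$$\Lambda(\tilde x)=1+\sum_{k=1}^D\tilde x_{d-2k}\,r^{-2k}P(k)\ge1-u\|P\|=0.$$
Both functionals have order exactly $M-1$ at each of $\pm r$. They therefore vanish on the ideal $(q)$ and on no larger ideal. It follows that there is $\alpha$, coprime to $q$, with $L(\alpha v)=-\Lambda(v)$ for all $v$.

For real $\sigma$, put $p=q\,(z-\sigma)^{n-2M}$. Let $a$ be the quotient in the division of $p$ by $x$, plus the polynomial of degree below $2M$ that makes $a\equiv\alpha\pmod q$. Put $b=(p-ax)/y$. Then $a\in\mathcal P_\nu^1$, $\deg b<d+2M\le\nu$, and $q\mid b$.

The number $a(\sigma)$ is a polynomial in $\sigma$ and is nonzero at $\sigma=r$. Choose $|\sigma|<r$ with $a(\sigma)\ne0$. Then $a$ is coprime to $p$, and hence to $b$.

For every feasible $(\tilde x,\tilde y)$ we now have
$$L(a\tilde x+b\tilde y)=-\Lambda(\tilde x)\le0.$$
By the Gauss–Lucas theorem, $L$ is positive on every member of $\mathcal P_n^1$ with root radius below $r$. So $(x,y)$ is globally optimal, with $n_A=2M$. This proves the last assertion of Theorem 6. If $M=1$, the equation $u\sum_{k=1}^Dr^{-2k}=1$ has a solution $r$ for every $u>0$, and $r<1$ when $u<1/d$. This proves part (a).

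**Example 2.** Choose $r>0$ with $u\sum_{k=1}^dr^{-k}<1$. If $u<1/d$, we may take $r<1$. For $\delta\in\{0,1\}$ put
$$y=u(z^{d-1}+z^{d-3}+\cdots),\qquad \hat x=z^d-u(z^{d-2}+z^{d-4}+\cdots),\qquad x=\hat x-\delta y,$$
where the sums run over nonnegative exponents. For even $d$ we have $z\hat x+y=z^{d+1}$ and $\hat x(0)\neq0$. For odd $d$ we have $z\hat x+y=z^{d+1}+u$ and $(z^2-1)y=u(z^{d+1}-1)$. In both cases $x$ and $y$ are coprime. Also $x(\pm r)\ne0$.

Let $p=(z^2-r^2)z^{n-2}$. Solve $a_0x+b_0y=p$ with $\deg b_0<d$, so that $a_0\in\mathcal P_\nu^1$. Put $a=a_0-yw$ and $b=b_0+xw$, with $w\in\mathcal P_1$ chosen so that
$$B_+>0>B_-,\qquad\text{where } B_\pm=b(\pm r)/(\pm r)^\nu,$$
and so that $a(0)$ and $b(0)$ are not both zero. The last requirement excludes at most one value of $w(0)$. A common root of $a$ and $b$ would be a root of $p$, so they are coprime. Moreover $\deg b\le d+1<\nu$.

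For any controller $(\tilde x,\tilde y)$, let $T_\pm=(a\tilde x+b\tilde y)(\pm r)/(\pm r)^n$ and
$$H=T_+/B_+-T_-/B_-.$$
If the root radius is below $r$, then $T_\pm>0$ and so $H>0$. With $C_\pm=-(a/b)(\pm r)=(y/x)(\pm r)$, expansion gives
$$H=\sum_{k=0}^dr^{-k}\Bigl[\bigl(1-(-1)^k\bigr)\tilde y_{d-k}-\bigl(C_+-(-1)^kC_-\bigr)\tilde x_{d-k}\Bigr].\tag{12}$$
If $\delta=0$, then $C_+=-C_->0$. If $\delta=1$, then $0<x(r)/r^d<x(-r)/(-r)^d$, so $C_+>|C_-|$. In either case (12) shows that $(x,y)$ maximizes $H$ over the feasible set. Since $H=0$ there, $(x,y)$ is globally optimal, with $n_A=2$.

For $\delta=0$ we have $n_B=d$, and neither $a$ nor $b$ vanishes at $\pm r$. This proves part (b).

For $\delta=1$ we have $n_B=d+\lceil d/2\rceil$. Now perturb the plant and the bounds, keeping these $n_B$ coefficients on their bounds. Regard $T_+=T_-=0$ as equations for $r$ and the coefficient $y_d$. Their Jacobian determinant is $2(B_--B_+)/r\ne0$, so they remain solvable. The roots other than $\pm r$ stay near $0$, and the inequalities $B_+>0>B_-$ and $C_+>|C_-|$ persist. So (12) again certifies global optimality, with the same activities. This proves part (c). ∎

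The reason for this persistence is visible in (12): the coefficients of $\tilde y_d,\tilde y_{d-2},\dots$ vanish for every plant. We may add to $y$ any small multiple of $z^2-r^2$ that involves only those powers. Thus the global minimizers contain a family of dimension $\lfloor d/2\rfloor$ throughout an open set of data.

**Example 3.** The following instance of the case $\delta=1$ can be checked by hand. Take $d=2$, $u=0.1$ and the unstable plant given by
$$a=z^4+0.1z^3-z^2+0.1z,\qquad b=8.6z^3-1.9z^2-0.9z+0.1.$$
Every feasible closed-loop polynomial satisfies
$$4p(\tfrac12)+p(-\tfrac12)=y_1-0.125x_1-0.75x_0-0.1875\le0,$$
so its root radius is at least $\frac12$. The controller with $x=z^2-0.1z-0.1$ and $y=0.1z$ gives $p=z^4(z^2-\frac14)$ and is therefore optimal. Its total activity is $2+3=5$, whereas $2d+2=6$.

## 4. CONCLUSIONS

The activity $2d+2$ guaranteed at one optimal controller need not be present at all of them, even for generic data. The exact guarantee is about one quarter of it in general, and one half when the active roots avoid the poles and zeros of the plant. It is about three quarters for generic plants and bounds with $\deg(a)\ge3d+3$. A feasible controller that violates Theorem 1(a) is not even locally optimal, whatever the plant.

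Two questions about the generic bound remain open. The first is whether the hypothesis $\deg(a)\ge3d+3$, used only in Step 2, can be dropped. The second is whether the bound holds for almost every plant when all coefficients share one fixed interval $[-u,u]$.

Some condition on the bounds is needed. Suppose all lower bounds are $0$, and $a$ has a simple, strictly dominant root $r>0$ with $b(r)<0$. Then $p(r)\le0$ for every feasible controller. Hence $y=0$, together with any $x$ having small positive non-leading coefficients, is optimal. Its total activity is only $d+2$, and such plants form an open set.

## REFERENCES

Beaucoup, F., Borwein, P., Boyd, D.W., and Pinner, C. (1998). Multiple roots of $[-1,1]$ power series. *Journal of the London Mathematical Society*, 57, 135–147.

Blondel, V., Gürbüzbalaban, M., Megretski, A., and Overton, M. (2012). Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Transactions on Automatic Control*, 57(12), 3078–3089.

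Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Burke, J. and Overton, M. (2001). Variational analysis of the abscissa mapping for polynomials. *SIAM Journal on Control and Optimization*, 39, 1651–1676.

Donoho, D. and Stark, P. (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49, 906–931.

Eaton, J., Grundel, S., Gürbüzbalaban, M., and Overton, M. (2015). Polynomial stabilization with bounds on the controller coefficients. *IFAC-PapersOnLine*, 48.

Eaton, J., Grundel, S., Gürbüzbalaban, M., and Overton, M. (2017). Polynomial root radius optimization with affine constraints. *Mathematical Programming*, 165, 509–528.

Henrion, D. and Overton, M. (2006). Maximizing the closed loop asymptotic decay rate for the two-mass-spring control problem. arXiv:math/0603681.
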